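# Isolability of Topology Failures with Unknown Weights in Sparse Networked Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether the failed links of a networked linear system can be located when none of its interaction weights is known. The subsystems are known and identical, and the data are noise-free outputs from $q$ known random initial states. We introduce a subsystem index $\nu$, which is positive exactly when failures can be seen from any distance. Suppose that $\nu\ge1$, every node keeps a self-loop, and in-degrees are at most $d$. We prove that, for generic weights, $\lceil d/\nu\rceil+1$ experiments identify every surviving link that has a path to a sensor, and its weight, as the sparsest explanation of the data. This count depends neither on the network size nor on the number of failures, and holds with a single sensor. For minimal subsystems of order $n$ with scalar coupling, $nq\ge d+1$ suffices, so one trajectory is enough when $n>d$. For these subsystems, $nq\ge d+2$ allows structural observability in place of self-loops. On large regular networks with self-loops and one sensor, the counts are optimal up to two experiments, and up to one for scalar coupling. If out-degrees are also at most $d$, then $4d+1$ experiments suffice for every observable weight realization of a known nominal graph. An efficient algorithm is given for acyclic integrator networks with self-loops.

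**Index Terms**—Failure isolability, unknown weights, generic property, topology identification, networked system

## I. Introduction

When links of a power grid or a multi-agent system fail, they must usually be located from measurements at a few nodes. The subsystem dynamics are often well modeled, while the interaction weights are uncertain and may change with the failure.

Most work on topology failures compares the outputs of given models. Battistelli and Tesi [2] and Fattore and Valcher [3] studied the states from which a topology change is indiscernible. Rahimian and Preciado [4] used jumps in output derivatives to find the distances from a single failed link to the sensors. Zhang, Xia, Zhang and Shang [1] showed that detectability and isolability are generic in the weights, and characterized both by distances in the graph.

The criteria of [1] do not involve the weights, but the property they certify does. Two failures count as distinguishable if they give different outputs for the *same* weights and initial state. An observer who does not know the weights must also exclude other failures with *other* weights. Accordingly, [1] ends by asking for isolation methods that need no accurate parameters.

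Known identification results suggest that the price grows with the number $N$ of nodes. Without a structural prior, a network of identical single-input-single-output subsystems is identifiable only if it has $N$ independent inputs or outputs [5, Thm. 5]; see also [6]. Sparsity reduces the number of experiments in [7], where all nodes are measured. Partial measurements are treated in [8] and [9], with all nodes excited or all initial states available. The general bounds of [10] and [11] are linear in the number of unknown parameters.

We show that the price is set by the degree of the network. The data throughout are noise-free responses to known initial states. The contributions are the following.

1) For a lumped observable plant with at most $d$ unknown parameters in each row and column, $4d+1$ random experiments determine the state matrix. The parameters need not be generic (Theorem 1).

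2) Consider identical subsystems with index $\nu\ge1$, generic weights, self-loops that do not fail, and in-degrees at most $d$. With $\lceil d/\nu\rceil+1$ experiments, every failure set that is isolable with known weights is isolable without them. Under minimal scalar coupling, one trajectory suffices if the subsystem order exceeds $d$ (Theorems 2 and 3).

3) We prove a lower bound that matches these counts up to two experiments on large regular networks with self-loops and one sensor. For scalar coupling the gap is at most one, and is zero when the order does not divide $d$ (Theorem 4 and Corollary 2).

4) For acyclic integrator networks with self-loops, we recover the failures from the poles and residues of $d+1$ experiments by linear algebra (Proposition 3).

Two ideas are borrowed. One extra experiment turns local identifiability into global identifiability in [11], in a setting with unknown initial states, and Proposition 1 adapts this to competing topologies. A row with $d$ unknown entries is determined by $d$ generic probes, as in sparse Jacobian estimation [12] and in [7]. Here the probed nodes are not measured, and the main step is to show that one sensor separates their responses.

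Section II formulates the problem. Section III gives algebraic conditions, and Section IV links isolability to local properties of the data map. Section V contains the graph-theoretic conditions. Sensor placement and the algorithm are in Section VI, examples in Section VII, and conclusions in Section VIII.

*Notations:* For a digraph $\mathcal G=(\mathcal V,\mathcal E)$, $\mathbb R^{\mathcal G}$ is the space of $N\times N$ matrices $W$ with $w_{ij}=0$ whenever $(j,i)\notin\mathcal E$. Degrees count self-loops. The symbol $\mathbf{col}$ stacks its arguments, and $e_i$ is a standard basis vector. "Almost all" refers to Lebesgue measure.

## II. Problem Formulation and Preliminaries

### A. Blind Isolability of Topology Failures

As in [1], consider $N$ subsystems of order $n$,
$$\dot x_i=Ax_i+\sum_{j=1}^N w_{ij}Hx_j,\qquad y_i=Cx_i\in\mathbb R^p .$$
The nodes in $\mathcal S\subseteq\mathcal V$ are measured. Let $s=|\mathcal S|\ge1$ and $S=\mathbf{col}\{e_i^\top\}_{i\in\mathcal S}$. The lumped system is
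$$\dot x=\Phi(W)x,\quad y=Qx,\qquad \Phi(W)=I_N\otimes A+W\otimes H,\quad Q=S\otimes C. \tag{1}$$
An *integrator network* has $A=0$ and $H=C=1$. We speak of *scalar coupling* if $H=b\gamma^\top$ for vectors $b,\gamma$, the triple $(A,b,\gamma^\top)$ is minimal, and $C\ne0$.

An *experiment* records the output from a known initial state. For $q\ge1$ initial states $X=[x^1,\dots,x^q]$, put
$$Y_X(W)=\mathbf{col}\{Q\Phi(W)^kX\}_{k=0}^{2Nn-1}.$$
This map is polynomial in $(W,X)$. By the Cayley–Hamilton theorem, $W$ and $W'$ give the same outputs in all $q$ experiments if and only if $Y_X(W)=Y_X(W')$.

Let $\mathbb E=\{\mathcal E_1,\dots,\mathcal E_r\}$ be a set of candidate failures, with $\mathcal E_i\subseteq\mathcal E$. Put $\mathcal E_0=\emptyset$ and $\mathcal G_i=(\mathcal V,\mathcal E\setminus\mathcal E_i)$.

**Definition 1.** The set $\mathbb E$ is *blindly isolable from $X$* if there is a rule $\delta$ such that, for each $i=0,\dots,r$,
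$$\delta(Y_X(W))=i\quad\text{for almost all }W\in\mathbb R^{\mathcal G_i}.$$
It is *blindly isolable with $q$ experiments* if this holds for almost all $X\in\mathbb R^{Nn\times q}$.

The rule may depend on $X$. It uses no weights and no data from before the failure.

**Remark 1.** Known impulses can replace known initial states. Suppose the faulty network runs from an unknown state and receives a known state increment. By analyticity, the output before the increment determines its own continuation, which can be subtracted. Thus $q$ increments during one run provide $q$ experiments.

### B. Preliminaries

A node is *visible* if it is in $\mathcal S$ or has a path to $\mathcal S$. The *visible part* $\mathcal G^v$ consists of the visible nodes and the set $\mathcal E^v$ of links ending at them. For $W\in\mathbb R^{\mathcal G}$, let $W^v$ be obtained by setting the other rows to zero. Visible nodes receive links only from visible nodes, so $Y_X(W)=Y_X(W^v)$.

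Put $H_s(\lambda)=(\lambda I-A)^{-1}H$. The *transfer index* $r_{\max}$ of [1] is the supremum of the $k$ with $CH_s^k\not\equiv0$. When $r_{\max}=\infty$, [1, Thm. 3] says that $\mathbb E$ is generically isolable with known weights if and only if, for all $i\ne j$, some link in which $\mathcal G_i$ and $\mathcal G_j$ differ ends at a visible node of $\mathcal G_i$. Equivalently, $\mathcal G_0^v,\dots,\mathcal G_r^v$ are distinct.

**Lemma 1** ([13]). The pair $(W,S)$ is observable for almost all $W\in\mathbb R^{\mathcal G}$ if and only if all nodes are visible and can be covered by disjoint cycles and paths, each path ending in $\mathcal S$.

Such a graph is *structurally observable*. A visible part with a self-loop at every node is an example. The next lemma follows the expansion used in [1].

**Lemma 2.** Let $r_{\max}=\infty$. If $W$ and $W'$ give the same output from every initial state, then $SW^k(W-W')=0$ for all $k\ge0$.

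*Proof:* Let $\Delta=W-W'$. By the resolvent identity, for large $\lambda$,
$$0=Q(\lambda I-\Phi(W))^{-1}(\Delta\otimes H)=\sum_{k\ge0}SW^k\Delta\otimes CH_s^{k+1}.$$
Let $a_k$ be a fixed entry of $SW^k\Delta$, and suppose $a_l$ is the first nonzero one. Then $CH_s^{l+1}(a_lI+a_{l+1}H_s+\cdots)=0$. The bracket tends to $a_lI$ as $\lambda\to\infty$. Hence $CH_s^{l+1}\equiv0$, a contradiction. $\square$

We use the following standard facts about semialgebraic sets and maps [14]. A semialgebraic subset of $\mathbb R^m$ is null if and only if it has empty interior, or equivalently dimension less than $m$. An infinite one has positive dimension. If all nonempty fibers of $\pi:Z\to\mathbb R^l$ have dimension at most (at least) $k$, then $\dim Z$ is at most (at least) $\dim\pi(Z)+k$. A polynomial map sends every open ball to a set whose dimension is its *generic rank*, the maximal rank of its Jacobian.

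## III. Algebraic Conditions for Unique Recovery

We begin with a lumped plant whose parameters need not come from a network.

**Theorem 1.** Let $\Psi(w)$ be an $n_x\times n_x$ matrix depending polynomially on a real parameter vector $w$. Suppose each row involves at most $d_1$ parameters and each column at most $d_2$. Let $(\Phi,Q)$ be any observable pair, and let $q>2(d_1+d_2)$. Then, for almost all $X\in\mathbb R^{n_x\times q}$, no matrix $\Psi(w)\ne\Phi$ gives the same outputs as $\Phi$ in all $q$ experiments.

*Proof:* For $\Phi'\ne\Phi$, let
$$\mathcal I(\Phi')=\{x:Qe^{\Phi t}x\equiv Qe^{\Phi't}x\},$$
and let $\rho$ be the codimension of this subspace. If $x$ and $\Phi'x$ both lie in it, then
$$Qe^{\Phi t}\Phi'x=Qe^{\Phi't}\Phi'x=\tfrac{d}{dt}Qe^{\Phi't}x=Qe^{\Phi t}\Phi x .$$
Observability gives $(\Phi'-\Phi)x=0$. These $x$ form a subspace of codimension at most $2\rho$, so
$$\operatorname{rank}(\Phi'-\Phi)\le2\rho. \tag{2}$$

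For $k\ge1$, let $\mathcal M_k$ be the set of matrices $\Phi'=\Psi(w)$ for which $\Delta=\Phi'-\Phi$ has rank $k$. Some $k\times k$ submatrix $\Delta_{IJ}$ is then invertible, and $\Delta=\Delta_{\cdot J}\Delta_{IJ}^{-1}\Delta_{I\cdot}$. The rows $I$ and columns $J$ involve at most $k(d_1+d_2)$ parameters. There are finitely many choices of $I$ and $J$, so $\dim\mathcal M_k\le k(d_1+d_2)$.

By (2), the pairs $(\Phi',X)$ with $\Phi'\in\mathcal M_k$ and all columns of $X$ in $\mathcal I(\Phi')$ form a semialgebraic set of dimension at most
$$k(d_1+d_2)+q(n_x-k/2)<qn_x.$$
Its projection to the $X$ coordinates is null. Taking the union over $k$ finishes the proof. $\square$

**Corollary 1.** Let $H\ne0$, let all in- and out-degrees of $\mathcal G$ be at most $d$, and let $q\ge4d+1$. Fix any $W\in\mathbb R^{\mathcal G}$ with $(\Phi(W),Q)$ observable. For almost all $X$, no other matrix in $\mathbb R^{\mathcal G}$ gives the same outputs.

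The failed links are then read from the zeros of $W$. The weights may be symmetric, diffusive or otherwise dependent. The same proof covers known heterogeneous subsystems, with diagonal blocks $A_i$ and coupling blocks $w_{ij}H_{ij}$, where $H_{ij}\ne0$.

Under scalar coupling, one experiment is worth exactly $n$ experiments on an integrator network.

**Lemma 3.** Assume scalar coupling. For an initial state $x=\mathbf{col}\{x_i\}$, let $\tilde X\in\mathbb R^{N\times n}$ have rows $x_i^\top$. Then $W$ and $W'$ give the same output from $x$ if and only if $SW^k\tilde X=S(W')^k\tilde X$ for all $k\ge0$.

*Proof:* Put $\theta(\lambda)=(\lambda I-A^\top)^{-1}\gamma$ and $h=\theta^\top b$. The Laplace transform $\eta$ of $\mathbf{col}\{\gamma^\top x_i(t)\}$ satisfies $\eta=\tilde X\theta+hW\eta$. The transform of $y_i$ is
$$C(\lambda I-A)^{-1}\big(x_i+b[W\eta]_i\big).$$
Neither $h$ nor $C(\lambda I-A)^{-1}b$ vanishes identically. So the outputs agree if and only if the vectors $S\eta$ agree, that is,
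$$R(h(\lambda))\theta(\lambda)\equiv0,\qquad R(\sigma)=S\big[(I-\sigma W)^{-1}-(I-\sigma W')^{-1}\big]\tilde X .$$

By minimality, $h$ has degree $n$. For all but finitely many $\sigma$, the equation $h(\lambda)=\sigma$ therefore has $n$ distinct roots $\lambda_1,\dots,\lambda_n$. By observability of $(A,\gamma^\top)$, the entries of $\det(\lambda I-A)\theta(\lambda)$ form a basis of the polynomials of degree less than $n$. Hence $\theta(\lambda_1),\dots,\theta(\lambda_n)$ are independent. The condition is thus equivalent to $R\equiv0$, and expanding $R$ at zero gives the claim. $\square$

For scalar coupling, Corollary 1 therefore holds whenever $nq\ge4d+1$ and $(W,S)$ is observable.

## IV. Generic Rank and Blind Isolability

We now turn to generic weights. The following two propositions reduce blind isolability, from above and from below, to local properties of $Y_X$.

**Definition 2.** A topology $\mathcal G$ is *recoverable with $q$ experiments* if, for almost all $(W,X)\in\mathbb R^{\mathcal G}\times\mathbb R^{Nn\times q}$, the matrix $W^v$ is the only real $N\times N$ matrix $W'$ that has at most $|\mathcal E^v|$ nonzero entries and satisfies $Y_X(W')=Y_X(W)$.

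The competitor $W'$ need not be generic, have bounded degree, or respect a nominal graph.

**Proposition 1.** Let $r_{\max}=\infty$ and let $\mathcal G^v$ be structurally observable. Suppose that, for some $X^0$ with $q_0$ columns, $Y_{X^0}$ is injective on a nonempty open subset of $\mathbb R^{\mathcal G^v}$. Then $\mathcal G$ is recoverable with any $q\ge q_0+1$ experiments.

*Proof:* Let $m=|\mathcal E^v|$. We may assume $W=W^v$. Injectivity implies that $Y_{X^0}$ has generic rank $m$ on $\mathbb R^{\mathcal G^v}$. The minors of its Jacobian are polynomial in $X^0$, so the same holds for almost all $X^0$. Fix such an $X^0$.

Every competitor lies in one of finitely many $m$-dimensional coordinate subspaces $\mathcal L$. The values of $Y_{X^0}$ with infinitely many preimages in $\mathcal L$ form a semialgebraic set $Z_{\mathcal L}$ of dimension less than $m$. Its preimage in $\mathbb R^{\mathcal G^v}$ contains no open ball, so it is null. Thus almost every $W$ has only finitely many competitors that fit the first $q_0$ experiments.

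We may also assume that $W$ has $m$ nonzero entries and that its visible block is observable. Suppose a competitor $W'$ agrees with $W$ from every initial state. The rows of the matrices $SW^k$ span the coordinates of the visible nodes, so Lemma 2 shows that $W'$ and $W$ have the same visible rows. These already contain $m$ nonzero entries, and therefore $W'=W$.

Each remaining competitor agrees with $W$ only on a proper subspace of initial states. Almost every further initial state excludes them all. The set of exceptional pairs $(W,X)$ is semialgebraic, so it is null by Fubini's theorem. $\square$

**Proposition 2.** Let $\mathcal G_i$ be a proper subgraph of $\mathcal G_j$. If $\mathbb E$ is blindly isolable from $X$, then $Y_X$ has strictly smaller generic rank on $\mathbb R^{\mathcal G_i}$ than on $\mathbb R^{\mathcal G_j}$.

*Proof:* Otherwise both ranks equal some $\rho$. Choose $W\in\mathbb R^{\mathcal G_i}$ at which the smaller restriction has rank $\rho$. Near $W$, both restrictions have constant rank $\rho$. By the rank theorem, they map suitable neighborhoods of $W$ submersively onto the same $\rho$-dimensional manifold. A subset of this manifold with null preimage is null. A rule as in Definition 1 would then equal both $i$ and $j$ almost everywhere on it, which is impossible. $\square$

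## V. Graph-Theoretic Conditions for Blind Isolability

### A. The Response Index

Put $A_\mu=A+\mu H$ and factor
$$\det(\lambda I-A_\mu)=f(\lambda)\,g(\lambda,\mu),$$
where $f$ is the monic factor of largest degree that does not involve $\mu$. The roots of $f$ are the modes that the coupling cannot move. Note that $g(\lambda_0,\cdot)\not\equiv0$ for every $\lambda_0\in\mathbb C$. Define the *response index* by
$$\nu=\max_{\mu\in\mathbb R}\operatorname{rank}P(\mu),\qquad P(\mu)=\mathbf{col}\{CA_\mu^kf(A_\mu)\}_{k=0}^{n-1}.$$
It counts the modes that move with $\mu$ and are generically observable.

**Lemma 4.**

i) $\nu\ge1$ if and only if $r_{\max}=\infty$.

ii) Under scalar coupling, $f=1$ and $\nu=n$.

iii) If $\nu\ge1$, there is an open interval $J$ on which $\operatorname{rank}P=\nu$, such that $g(\cdot,\mu)$ and $g(\cdot,\mu')$ are coprime for all distinct $\mu,\mu'\in J$.

*Proof:* i) As a power series in $\mu$,
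$$F:=C(\lambda I-A_\mu)^{-1}=\sum_{k\ge0}\mu^kCH_s^k(\lambda I-A)^{-1}.$$
Let $F_1=Cf(A_\mu)(\lambda I-A_\mu)^{-1}$. Then $f(\lambda)F-F_1$ is polynomial in $(\lambda,\mu)$. If $\nu=0$, then $F_1=0$, so the series terminates and $r_{\max}<\infty$.

Conversely, suppose the series terminates. Then the poles of $F_1$ are eigenvalues of $A$. They are also roots of $g(\cdot,\mu)$, by the Cayley–Hamilton theorem. These two sets are disjoint for all but finitely many $\mu$. As $F_1$ is strictly proper, it vanishes, and $\nu=0$.

ii) Write $h=\alpha/\beta$ with $\beta=\det(\lambda I-A)$. The characteristic polynomial of $A_\mu$ is $\beta-\mu\alpha$, and $\alpha,\beta$ are coprime. So $f=1$, and each number is an eigenvalue for at most one $\mu$. For all but finitely many $\mu$, every eigenvector is therefore a multiple of some $(\lambda I-A)^{-1}b$ with $C(\lambda I-A)^{-1}b\ne0$. Then $(A_\mu,C)$ is observable.

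iii) Outside a finite set of $\mu$, the distinct roots of $g(\cdot,\mu)$ are locally analytic in $\mu$, and none is constant. Choose a real point where all their derivatives are nonzero and $\operatorname{rank}P=\nu$. On a small interval around it, the root functions are injective and have disjoint ranges. $\square$

Let $W$ have distinct eigenvalues $\mu_1<\dots<\mu_N$ in $J$. Write its spectral decomposition as $W=\sum_i\mu_iv_i\ell_i^\top$, and let $\ell_{ij}$ be the $j$th entry of $\ell_i$. Define
$$u_{ij}=\mathbf{col}\{P(\mu_i)x_j^a\}_{a=1}^q,\qquad z_i=\sum_j\ell_{ij}u_{ij},\qquad M_i=Sv_iz_i^\top .$$
The output $y^a$ of experiment $a$ satisfies
$$f(\tfrac d{dt})y^a(t)=\sum_iSv_i\otimes Cf(A_{\mu_i})e^{A_{\mu_i}t}\sum_j\ell_{ij}x^a_j . \tag{3}$$
The $i$th term is annihilated by $g(\frac d{dt},\mu_i)$. Its derivatives of orders $0,\dots,n-1$ at zero, taken over all $a$, are the entries of $M_i$. So this term is determined by $(\mu_i,M_i)$.

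**Lemma 5.** Let $W$ and $W'$ each have $N$ distinct eigenvalues in $J$, and let all $M_i$ be nonzero. If $Y_X(W)=Y_X(W')$, then $\mu_i'=\mu_i$ and $M_i'=M_i$ for all $i$.

*Proof:* By Lemma 4 iii), the kernels of the operators $g(\frac d{dt},\mu)$, $\mu\in J$, form a direct sum. The two expansions (3) must therefore agree term by term. $\square$

### B. Sufficient Conditions

**Theorem 2.** Let $r_{\max}=\infty$, and let every visible node of $\mathcal G$ have in-degree at most $d$. Then $\mathcal G$ is recoverable with $q$ experiments in each of the following cases:

(a) every visible node has a self-loop, and $q\ge\lceil d/\nu\rceil+1$;

(b) every visible node has a self-loop, the coupling is scalar, and $nq\ge d+1$;

(c) $\mathcal G^v$ is structurally observable, the coupling is scalar, and $nq\ge d+2$.

*Proof:* We verify the injectivity hypothesis of Proposition 1. It concerns only the visible part, so we may assume that all nodes are visible.

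*Case (a).* Use $q_0=\lceil d/\nu\rceil$ experiments. Let $W_0$ be diagonal, with entries $\mu_1<\dots<\mu_N$ in $J$. It belongs to $\mathbb R^{\mathcal G}$ because of the self-loops.

Fix $i$. As $X$ varies, the vectors $u_{ij}$ at $W_0$ range independently over a space of dimension $\nu q_0\ge d$. We can therefore choose $X$ so that, for every $i$,
$$\{u_{ij}:(j,i)\in\mathcal E\}\ \text{ is linearly independent.} \tag{4}$$

Near $W_0$, normalize the left eigenvectors by $\ell_{ii}=1$. At $W_0$ we have $z_i=u_{ii}\ne0$. Hence
$$\Theta(W)=\big(\mu_i,[z_i]\big)_{i=1}^N$$
is analytic near $W_0$, where $[z]$ is the point of projective space defined by $z$.

Differentiate $\ell_i^\top W=\mu_i\ell_i^\top$ at $W_0$ in a direction $\Delta\in\mathbb R^{\mathcal G}$. With dots denoting this derivative,
$$\dot\mu_i=\Delta_{ii},\qquad \dot\ell_{ij}=\frac{\Delta_{ij}}{\mu_i-\mu_j}\quad(j\ne i).$$
If $\dot\Theta=0$, then $\Delta_{ii}=0$, and
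$$\dot z_i=\sum_{j\ne i}\frac{\Delta_{ij}}{\mu_i-\mu_j}u_{ij}$$
is a multiple of $u_{ii}$. By (4), $\Delta=0$. So $\Theta$ is an immersion at $W_0$, and it is injective on a neighborhood of $W_0$.

The matrix $W_0$ itself may be unobservable. However, by Lemma 1 the neighborhood has a nonempty open subset on which $(W,S)$ is observable. There every $M_i=Sv_iz_i^\top$ is nonzero and determines $[z_i]$. By Lemma 5, $Y_X(W)$ determines $\Theta(W)$, and hence $W$, on this subset.

*Case (b).* An integrator network has $\nu=1$, so (a) gives recoverability with $d+1$ experiments. Now apply Lemma 3.

*Case (c).* By Lemma 3, it suffices to treat integrator networks with $q_0=d+1$. Write $X_j$ for the $j$th row of $X$. Take a cover by cycles and paths as in Lemma 1, and let $W_0$ be supported on its links. For a cycle $\mathcal C$ of the cover, let $W_{\mathcal C}$ be the corresponding diagonal block.

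*Claim.* The following holds for almost all $(W_0,X)$. If $K\in\mathbb C^{|\mathcal C|\times N}$ satisfies $KX=0$, and $W_{\mathcal C}K-KW_0$ is supported on the links ending in $\mathcal C$, then $K=0$.

This asserts the injectivity of a linear map that depends polynomially on $(W_0,X)$, so one instance proves it. Number the cycle $1,\dots,c$, with indices on it taken modulo $c$. Set $[W_0]_{k,k+1}=1$ on the cycle and all other entries to zero. The support condition says that, whenever $(j,k)\notin\mathcal E$,
$$K_{k+1,j}=K_{k,j-1}\quad(j\le c),\qquad K_{k+1,j}=0\quad(j>c).$$
These equations group the positions not forced to zero into classes. The indicator matrices of the classes form a basis of the solutions. Each class has at most one position in each column. Call the one with the smallest column index its *leader*.

If $(k+1,j)$ is a leader, then $j=1$ or $(j,k)\in\mathcal E$. Each row therefore contains at most $d+1$ leaders. Take $X_j=\tau^jX_j'$, where every set of at most $d+1$ rows of $X'$ is independent. If the indicator matrix $E$ has leader $(k,j)$, then $\tau^{-j}EX\to e_kX'_j$ as $\tau\to0$. These limits are linearly independent. So the matrices $EX$ are independent for small $\tau\ne0$, which proves the claim.

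Now fix a generic $(W_0,X)$. The claim holds for all cycles, and every set of at most $d$ rows of $X$ is independent. The nonzero eigenvalues $\mu_i$ of $W_0$ are simple, and their left eigenvectors satisfy $\ell_i^\top X\ne0$. Continue these possibly complex eigenpairs analytically near $W_0$, and put
$$\Theta(W)=\Big(Y_X(W),\ \big(\mu_i,[\ell_i^\top X]\big)_i\Big).$$
For observable $W$ near $W_0$, the function $S(\lambda I-W)^{-1}X$ has a simple pole at $\mu_i$, with nonzero residue $Sv_i\ell_i^\top X$. Thus $Y_X(W)$ determines $\Theta(W)$ for these $W$. As in (a), it remains to show that $\dot\Theta=0$ at $W_0$ forces $\Delta=0$.

Consider the eigenvalues of a cycle $\mathcal C$. Since $\dot\mu_i=0$,
$$\dot\ell_i^\top W_0+\ell_i^\top\Delta=\mu_i\dot\ell_i^\top .$$
Subtracting a multiple of $\ell_i$ from $\dot\ell_i$ preserves this equation and makes $\dot\ell_i^\top X=0$. The $\ell_i^\top$ are supported on $\mathcal C$, where they form an invertible matrix $L$. Put $K=L^{-1}\mathbf{col}\{\dot\ell_i^\top\}$. Then $KX=0$, and $W_{\mathcal C}K-KW_0$ consists of the rows of $\Delta$ indexed by $\mathcal C$. By the claim, these rows vanish.

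Finally, consider a path $l\to\dots\to2\to1$ of the cover, with $1\in\mathcal S$. Suppose that rows $1,\dots,k-1$ of $\Delta$ vanish, where $k\le l$. The derivative of $e_1^\top W^kX$ is then a nonzero multiple of $e_k^\top\Delta X$, so $e_k^\top\Delta X=0$. Row $k$ has at most $d$ nonzero entries, and hence it vanishes too. By induction, $\Delta=0$. $\square$

**Theorem 3.** Let $r_{\max}=\infty$, and let each of $\mathcal G_0,\dots,\mathcal G_r$ satisfy the hypotheses of one case of Theorem 2. The following statements are equivalent:

(1) $\mathbb E$ is blindly isolable with $q$ experiments;

(2) $\mathbb E$ is generically isolable with known weights, in the sense of [1];

(3) the visible parts $\mathcal G_0^v,\dots,\mathcal G_r^v$ are distinct.

*Proof:* The equivalence of (2) and (3) was recalled in Section II. The outputs depend only on $W^v$, so (1) implies (3). Under (3), let the rule find the sparsest matrix that reproduces the data, and return the index whose visible link set is its support. Theorem 2 and Fubini's theorem give (1). $\square$

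**Remark 2.** At a pair $(W,X)$ where Definition 2 gives uniqueness, the support is unchanged by sufficiently small data errors, provided the competitors lie in a fixed bounded set. This follows from compactness. We do not estimate the admissible error, which may be very small for large $N$.

### C. Necessary Conditions

Suppose that all nodes of $\mathcal G$ are visible and have self-loops. For each unmeasured node, choose the first link of a shortest path to $\mathcal S$. These links form a forest $\mathcal T$. Let $\mathbb E^*$ consist of all nonempty failures that spare $\mathcal T$ and the self-loops. Their visible parts are distinct, so Theorem 3 applies to $\mathbb E^*$. Put $\kappa=sp\deg f$.

**Theorem 4.** Let $r_{\max}=\infty$, and let $\mathcal G$ and $\mathbb E^*$ be as above. If $\mathbb E^*$ is blindly isolable with $q$ experiments, then
$$|\mathcal E|<N(\nu q+s)+\kappa q. \tag{5}$$
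If it is blindly isolable from even one specially chosen $X$ with $q$ columns, then (5) holds with $2N$ added to the right side.

*Proof:* We bound the generic rank $\rho$ of $Y_X$ on $\mathbb R^{\mathcal G}$ from both sides.

For the upper bound, work near a diagonal matrix with distinct entries in $J$. By (3), $Y_X(W)$ is a polynomial function of the pairs $(\mu_i,M_i)$ and of the $\kappa q$ output derivatives of order less than $\deg f$. For fixed $\mu_i$, this function is linear. Each $M_i$ has rank at most one, has $s$ rows, and has its rows in a space of dimension $\nu q$ determined by $\mu_i$. So $(\mu_i,M_i)$ lies in a set of dimension $\nu q+s$. The data therefore lie in a semialgebraic cone of dimension at most $N(\nu q+s)+\kappa q$, and
$$\rho\le N(\nu q+s)+\kappa q. \tag{6}$$
For almost all $X$, the block $QX$ of the data is a nonzero constant. The image then meets each line of the cone at most once, and (6) is strict.

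For the lower bound, start from $\mathcal T$ and the self-loops, which together have $2N-s$ links. Let $\rho_0$ be the generic rank on this subgraph. Add the other links one at a time. Proposition 2 gives
$$\rho\ge\rho_0+|\mathcal E|-(2N-s). \tag{7}$$
Together with (6), this proves the last assertion.

To obtain (5), it remains to show that $\rho_0=2N-s$ for almost all $X$. On this subgraph the eigenvalues are $\mu_i=w_{ii}$. Take an open set on which they are increasing and lie in $J$, the forest weights are small and nonzero, and all $u_{ii}$ and $M_i$ are nonzero. By Lemma 5, the data determine every $(\mu_i,M_i)$ there.

Let $\pi_j$ be the product of the weights on the forest path from $j$ to its sensor. The only nonzero entry of $S(\mu I-W)^{-1}e_j$ is $\pi_j/\prod_k(\mu-\mu_k)$, with $k$ running over the nodes of that path. Taking residues at $\mu_i$ shows that the nonzero row of $M_i$ is
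$$\sum_j c_{ij}\pi_ju_{ij}^\top .$$
Here $j$ runs over the nodes whose path contains $i$, and the nonzero numbers $c_{ij}$ depend only on the eigenvalues. Since $u_{ii}\ne0$, these rows determine all $\pi_i$, starting from the leaves. Their ratios are the forest weights. So $Y_X$ is injective on an open set, and $\rho_0=2N-s$. $\square$

**Corollary 2.** In Theorem 4, let there be one sensor and let every in-degree equal $d$. Let $q^*$ be the least number of experiments with which $\mathbb E^*$ is blindly isolable. If $N\ge\kappa d$, then
$$\left\lceil\frac{d-1}{\nu}\right\rceil\le q^*\le\left\lceil\frac d\nu\right\rceil+1 .$$
Under scalar coupling, for every $N$,
$$\left\lceil\frac dn\right\rceil\le q^*\le\left\lceil\frac{d+1}n\right\rceil .$$
In the latter case, $q^*=\lceil d/n\rceil$ whenever $n$ does not divide $d$.

*Proof:* The upper bounds follow from Theorem 3. Put $|\mathcal E|=Nd$ in (5). If $\nu q\le d-2$, we obtain $N<\kappa q\le\kappa d$, a contradiction. Under scalar coupling, $\kappa=0$ and $\nu=n$, so (5) gives $nq\ge d$. $\square$

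## VI. Sensor Placement and an Isolation Algorithm

### A. Sensor Placement

Suppose that $r_{\max}=\infty$, all nodes have self-loops that do not fail, and $q$ meets case (a) or (b) of Theorem 2 for the maximum in-degree. By Theorem 3, the same sensor sets achieve isolability with and without knowledge of the weights. The hitting set formulation of [1] and its greedy approximation guarantee therefore carry over. For example, by [1, Cor. 2], one sensor anywhere in a strongly connected network isolates all single failures of links between distinct nodes.

Extra sensors replace experiments only at a limited rate. When $f=1$, (5) shows that isolating $\mathbb E^*$ requires $\nu q+s$ to exceed the average in-degree.

### B. An Algorithm for Acyclic Networks

The rule in Theorem 3 requires solving polynomial equations. For acyclic networks, linear equations suffice.

Consider an integrator network whose nominal graph has self-loops at all nodes, with $j\le i$ for every link $(j,i)$. The Laplace transform of the outputs is $S(\lambda I-W)^{-1}X$. For each of its poles $\mu$, let $z$ be a nonzero row of the residue.

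**Algorithm 1.** *Input:* $\mathcal G$, $X$, and the unordered pairs $(\mu,z)$.

1. Set $U=\emptyset$ and $\hat W=0$.
2. For $i=1,\dots,N$ and each unused pair $(\mu,z)$, compute $\Xi=(\mu I-\hat W_{UU})^{-1}X_U$, and test the solvability of
$$z=\alpha X_i+\sum_{j\in U,\ (j,i)\in\mathcal E}\beta_j\Xi_j . \tag{8}$$
If it is solvable, set $\hat w_{ii}=\mu$ and $\hat w_{ij}=\beta_j/\alpha$, add $i$ to $U$, mark the pair as used, and go to the next $i$.
3. Return $\hat W$.

**Proposition 3.** Let this nominal graph have in-degrees at most $d$, and let $q\ge d+1$. After any failure that spares the self-loops, suppose that $W$ has distinct diagonal entries and an observable visible block. For almost all $X$, Algorithm 1 returns $W^v$ after solving $O(N^2)$ linear systems.

*Proof:* Suppose inductively that $U$ is the set of visible nodes before $i$ and that their rows are correct. For almost all $X$, there is one pair for each visible node $k$. It has $\mu=w_{kk}$ and $z$ proportional to $\ell_k^\top X$, where $\ell_{kk}=1$. If $i$ is visible, triangularity gives
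$$\ell_i^\top X=X_i+W_{iU}(w_{ii}I-W_{UU})^{-1}X_U .$$
So its own pair solves (8) with the correct weights.

The vectors on the right of (8) are the images under $X$ of at most $d$ independent row vectors supported on $\{1,\dots,i\}$. Any other unused pair belongs to some $k>i$, and $\ell_k^\top$ is independent of those rows. Almost every $X$ preserves the independence of these finitely many sets of at most $d+1$ rows. Thus the correct solution is unique and every other test fails. In particular, invisible nodes are skipped. $\square$

## VII. Examples

### A. A Tree Without Self-Loops

Structural observability cannot be dropped from Theorem 2(c). Take an integrator network on a complete binary tree of depth $l$, with links directed to a single sensor at the root. Here $d=2$ and $N=2^{l+1}-1$. Allow any subset of the $2^l$ leaf links to fail. This failure set is isolable with known weights.

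Every output is a polynomial of degree at most $l$ with a known constant term. So $Y_X$ has generic rank at most $lq$. Restoring the leaf links one at a time, Proposition 2 gives $q\ge2^l/l$. Blind isolation thus needs $\Omega(N/\log N)$ experiments.

### B. Power Network

The linearized swing equation considered in [1], with a common damping-to-inertia ratio $\zeta$, has
$$A=\begin{bmatrix}0&1\\0&-\zeta\end{bmatrix},\qquad H=\begin{bmatrix}0\\1\end{bmatrix}\begin{bmatrix}1&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$
The coupling is scalar and $n=2$. Suppose at most three lines meet at each bus, so that $d=4$, and one phase angle is measured.

With independent generic weights, as in [1], three experiments recover the whole part of the grid that remains connected to the sensor. This holds for any number of buses and line outages. With a minimal scalar-coupled generator model of order five, one experiment is enough.

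Physical weights are dependent, because the rows of $W$ sum to zero. For these, Corollary 1 and Lemma 3 show that nine experiments suffice for the second-order model whenever the faulty pair $(W,S)$ is observable.

## VIII. Conclusions

For networks with infinite transfer index and self-loops that do not fail, the isolability criterion of [1] remains exact when the weights are unknown, once $\lceil d/\nu\rceil+1$ experiments are available. This number does not depend on the network size, and it is optimal up to two experiments on large regular networks with one sensor.

Several questions remain open. We have not closed the gaps in Corollary 2, and Theorems 2–4 do not cover a finite transfer index. The results use exact data and known displacements of all nodes, so they give no noise margin. Outside the acyclic case, we have no efficient algorithm for finding the sparsest explanation.
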